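# A DIMENSION-FREE DETERMINANT GAP FOR POLYTOPIC MATRIX FACTORIZATION ON UNIT FEATURE POLYTOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Polytopic Matrix Factorization (PMF), exact determinant maximization recovers well scattered latent vectors whenever all linear symmetries of their polytope are signed permutations. This article lower bounds the determinant lost by an incorrect factorization. We consider polytopes with component ranges $[-1,1]$ or $[0,1]$ and unit $\ell_1$ constraints on arbitrary, possibly overlapping, subvectors. If such a polytope obeys the symmetry condition and the samples include its vertices, then every feasible factorization attaining a $1-\varepsilon$ fraction of the optimum recovers each latent vector with error $O(\varepsilon)$. The implied constant is absolute: it depends neither on the dimension nor on the constraints. The rate is optimal. Examples show that no uniform bound of this kind holds under sufficient scattering alone, for arbitrary component ranges, or for general polytopes with facet normals in $\{0,\pm1\}^r$.

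***Index Terms*—** Polytopic Matrix Factorization, Determinant Maximization, Stability, Polytope Symmetries

## 1. INTRODUCTION

Structured matrix factorizations use prior information about latent vectors to separate their linear mixtures. In PMF [1], this information is membership in a polytope $\mathcal P$, and the factors are chosen by determinant maximization (Det-Max). Tatli and Erdogan [2] characterized the suitable polytopes as those whose linear symmetries are all signed permutations. Their motivating family combines signed components, nonnegative components and sparse subvectors. Bozkurt and Erdogan [3] gave an algorithm for testing the symmetry condition and applied it to random members of this family. Vu Thanh and Gillis [4] treated polytopic constraints on both factors.

These results concern exact solutions. They leave open whether a factorization that still mixes the sources can be almost optimal. For the simplex model, noise bounds under an expanded scattering condition appear in [5]. For any fixed identifiable polytope, compactness gives some gap when all vertices are sampled. However, that gap might shrink with the dimension, and Section 5 shows that it can be exponentially small even when all constraint coefficients are $0$ or $\pm1$.

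We prove that the family of [2, 3] with unit ranges and unit $\ell_1$ bounds has a gap that does not shrink at all. More precisely, we determine, up to an absolute factor, the determinant loss of every linear map sending such a polytope into itself. We know of no earlier bound that is uniform over this family.

The closest mathematical work is in Banach space theory. With all components signed, our polytopes are unit balls of finite-dimensional combinatorial spaces. Exact isometries of combinatorial spaces, and of spaces with unconditional bases, are studied in [6, 7]. We borrow the use of conjugated sign changes from the reflection approach of [7], where basis vectors with four-term images also appear. For contractions $\mathbf A$ of $\ell_1$ or $\ell_\infty$, Schäffer [8] bounded $|\det\mathbf A|\,\|\mathbf A^{-1}\|$ independently of the dimension, which is impossible for general norms [9]. Our proof also uses D-optimal design weights [10], an elementary estimate in the spirit of [11], and classical facts on covariograms and projections [12].

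Section 2 describes the model, and Section 3 collects definitions and basic lemmas. Section 4 proves the lower bound and the recovery guarantee. Section 5 gives examples marking their limits, and Section 6 concludes. Table 1 lists the notation.

| Notation | Meaning |
|---|---|
| $\mathbf x_K$ | $\mathbf x$ with its entries outside $K$ set to zero |
| $\mathbf a_i,\ \mathbf b_i$ | the $i^{th}$ columns of $\mathbf A,\ \mathbf B$ |
| sign matrix | diagonal matrix with diagonal entries $\pm1$ |
| half-integral | having all entries in $\frac12\mathbb Z$ |
| $\lVert\cdot\rVert_F$ | Frobenius norm |

Table 1: Notation

## 2. PMF DATA MODEL

The observations are $\mathbf Y=\mathbf H_g\mathbf S_g$. Here $\mathbf H_g\in\mathbb R^{M\times r}$ has rank $r$, and the columns of $\mathbf S_g\in\mathbb R^{r\times N}$ lie in a known polytope $\mathcal P$. The Det-Max problem is

$$\max_{\mathbf H,\mathbf S}\ \det(\mathbf S\mathbf S^T)\quad\text{subject to}\quad \mathbf Y=\mathbf H\mathbf S,\qquad \mathbf S_{:,j}\in\mathcal P\ \text{ for all } j.$$

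If $\mathbf S_g$ has rank $r$, every feasible $\mathbf S$ equals $\mathbf A\mathbf S_g$ for an invertible $\mathbf A$. Its objective value is then $(\det\mathbf A)^2\det(\mathbf S_g\mathbf S_g^T)$. Following [2], the model is *strongly scattered* if $\operatorname{conv}(\mathbf S_g)=\mathcal P$.

## 3. FUNDAMENTAL DEFINITIONS AND PROPERTIES

**Definition 3.1.** *Unit Feature Polytope:* Let $I_+\subseteq\{1,\dots,r\}$, and let $\mathcal J$ be a family of subsets, called groups, covering $\{1,\dots,r\}$. Put

$$\|\mathbf x\|_{\mathcal J}=\max_{J\in\mathcal J}\|\mathbf x_J\|_1,\qquad \mathcal P=\{\mathbf x:\ \|\mathbf x\|_{\mathcal J}\le1,\ x_i\ge0\text{ for } i\in I_+\}.$$

A component with no sparsity constraint forms a singleton group. We discard redundant groups, so that no group contains another. Note that $\|\cdot\|_{\mathcal J}\ge\|\cdot\|_\infty$.

**Definition 3.2.** *Contraction, Symmetry and Defect:* A matrix $\mathbf A$ is a contraction of $\mathcal P$ if $\mathbf A(\mathcal P)\subseteq\mathcal P$, and a symmetry if $\mathbf A(\mathcal P)=\mathcal P$. The polytope is identifiable if all its symmetries are signed permutations. The defect of a contraction is

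$$\tau(\mathbf A)=\min_{\mathbf G\text{ symmetry}}\operatorname{tr}(\mathbf I-\mathbf G^{-1}\mathbf A).$$

By comparing volumes, a contraction has $|\det\mathbf A|\le1$, with equality exactly for symmetries.

**Lemma 1.** *Trace Controls Error: If $\mathbf T$ is a contraction of a unit feature polytope $\mathcal P$, then $\|\mathbf T\mathbf x-\mathbf x\|_{\mathcal J}\le4\operatorname{tr}(\mathbf I-\mathbf T)$ for all $\mathbf x\in\mathcal P$.*

*Proof.* Put $d=\operatorname{tr}(\mathbf I-\mathbf T)$ and fix a group $J$. Since $\mathbf T\mathbf e_j\in\mathcal P$, we have $T_{jj}\le1$ for all $j$, and $\|(\mathbf T\mathbf e_j-\mathbf e_j)_J\|_1\le2(1-T_{jj})$ for $j\in J$. Hence

$$\|(\mathbf T\mathbf v-\mathbf v)_J\|_1\le2d\quad\text{whenever }\mathbf v=\mathbf v_J\text{ and }\|\mathbf v\|_\infty\le1.\tag{1}$$

Let $\mathbf x'=\mathbf x_{J^c}\in\mathcal P$. Let $\mathbf f$ be the sign vector of $\mathbf T\mathbf x'$ on $J$, with $+1$ at zeros, and let it vanish off $J$. Every other group meets $J$ in at most $|J|-1$ indices, so $(\mathbf f+\mathbf x')/|J|\in\mathcal P$. Thus $\langle\mathbf f,\mathbf T(\mathbf f+\mathbf x')\rangle\le|J|$.

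By (1), $\langle\mathbf f,\mathbf T\mathbf f\rangle\ge|J|-2d$. Therefore $\|(\mathbf T\mathbf x')_J\|_1\le2d$. Adding (1) for $\mathbf v=\mathbf x_J$ completes the proof. □

**Lemma 2.** *Almost Integral Random Sums: Let $\sum_k|b_k|\le1$ and $\xi=\sum_k\sigma_kb_k$, with independent uniform signs $\sigma_k$. Put $d_k=\operatorname{dist}(b_k,\frac12\mathbb Z)$ and $\Delta=\mathbb E\operatorname{dist}(\xi,\mathbb Z)$. Then $d_k\le\Delta$ for all $k$, and $\sum_kd_k^2\le2\Delta$.*

*Proof.* Flipping $\sigma_k$ changes $\xi$ by $\pm2b_k$, so $2d_k=\operatorname{dist}(2b_k,\mathbb Z)\le2\Delta$.

Next, $y=\sum_kd_k^2\le\frac14$, because $d_k\le\min\{\frac14,|b_k|\}$. Using $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$ and then concavity,

$$2\pi\Delta\ge1-\mathbb E\cos2\pi\xi\ge1-\prod_k\cos2\pi d_k\ge1-e^{-2\pi^2y}\ge4(1-e^{-\pi^2/2})y\ge\pi y.\qquad\square$$

The *shadow norm* of a full-dimensional polytope is

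$$\nu(\mathbf v)=\|\mathbf v\|_2\,\frac{\operatorname{vol}_{r-1}(\text{projection of }\mathcal P\text{ onto }\mathbf v^\perp)}{\operatorname{vol}(\mathcal P)}.$$

By Cauchy's projection formula [12], it is a positive combination of the functions $|\langle\mathbf f,\mathbf v\rangle|$, where $\mathbf f$ runs over the facet normals.

**Lemma 3.** *Stability of the Shadow Norm: If a contraction has $|\det\mathbf A|=e^{-\delta}$ with $\delta>0$ small, then $\nu(\mathbf A\mathbf v)=(1+O(\sqrt\delta))\,\nu(\mathbf v)$ for all $\mathbf v$, with absolute constants.*

*Proof.* Let $g(\mathbf v)=\operatorname{vol}(\mathcal P\cap(\mathcal P+\mathbf v))/\operatorname{vol}(\mathcal P)$. For $t\ge0$, a chord of length $\ell$ parallel to $\mathbf v$ meets its translate by $t\mathbf v$ in length $(\ell-t\|\mathbf v\|_2)_+$. Integrating over chords shows that $g(\mathbf v)\ge1-\nu(\mathbf v)$, and that $g(t\mathbf v)$ has right derivative $-\nu(\mathbf v)$ at $t=0$. By the Brunn–Minkowski inequality, $g$ is log-concave. Hence

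$$1-\nu(\mathbf v)\le g(\mathbf v)\le e^{-\nu(\mathbf v)}.$$

Since $\mathbf A(\mathcal P)$ omits at most a $\delta$ fraction of $\mathcal P$, we have $|g(\mathbf A\mathbf v)-g(\mathbf v)|\le2\delta$. Scale $\mathbf v$ so that $\nu(\mathbf v)=\sqrt\delta$. Then

$$1-e^{-\sqrt\delta}-2\delta\le\nu(\mathbf A\mathbf v)\le-\log(1-\sqrt\delta-2\delta).\qquad\square$$

## 4. THE DETERMINANT GAP

**Theorem 1.** *Dimension-Free Lower Bound on the Determinant Loss: There is an absolute constant $c>0$ such that every contraction $\mathbf A$ of every unit feature polytope, in every dimension, satisfies*

$$c\min\{1,\tau(\mathbf A)\}\ \le\ 1-|\det\mathbf A|\ \le\ \tau(\mathbf A).$$

The proof rounds $\mathbf A$ to a sparse half-integral matrix $\mathbf B$. It then shows that $\mathbf B$ belongs to a finite group, and finally that $\mathbf B$ preserves every facet, however small.

**Setting for Lemmas 4–8.** Assume $I_+=\emptyset$, and let $\mathbf A$ be a contraction with $|\det\mathbf A|=e^{-\delta}$. Here $\delta>0$ is below a sufficiently small absolute constant. All $O(\cdot)$ constants are absolute. The symbol $o(1)$ denotes a quantity tending to zero with $\delta$, *uniformly* in $r$, $\mathcal J$, $\mathbf A$ and all indices.

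Let $\mathcal F$ be the set of vectors in $\{0,\pm1\}^r$ whose support is a group. The polar of $\mathcal P$ is $\operatorname{conv}(\mathcal F)$, and $\mathbf A^T$ maps it into itself. Both $\|\cdot\|_{\mathcal J}$ and $\nu$ are invariant under sign matrices, so they are monotone in the absolute values of the entries. We repeatedly use the implication

$$\mathbf w\text{ half-integral and }\|\mathbf w\|_{\mathcal J}<\tfrac32\quad\Longrightarrow\quad\mathbf w\in\mathcal P.\tag{2}$$

Choose a distribution on groups whose marginals $q_i=\Pr(i\in J)$ maximize $\sum_i\log q_i$. Then all $q_i>0$, and first-order optimality gives

$$\sum_{i\in J}1/q_i\le r\quad\text{for every group }J.\tag{3}$$

Attaching independent uniform signs gives a random $\mathbf f\in\mathcal F$ with $\mathbb E\,\mathbf f\mathbf f^T=\mathbf Q=\operatorname{diag}(q_i)$. For any matrix $\mathbf X$, write $\tilde{\mathbf X}=\mathbf Q^{1/2}\mathbf X\mathbf Q^{-1/2}$. Define

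$$\xi_i=\langle\mathbf a_i,\mathbf f\rangle\in[-1,1],\qquad \epsilon_i=\frac{\mathbb E\,|\xi_i|(1-|\xi_i|)}{q_i},$$

$$m_{ki}=\tilde A_{ki}^2=\frac{A_{ki}^2q_k}{q_i},\qquad d_{ki}=\operatorname{dist}(A_{ki},\tfrac12\mathbb Z).$$

We call $m_{ki}$ the mass of the entry $(k,i)$.

**Lemma 4.** *Approximate Orthogonality and Half-Integrality: If $s_1,\dots,s_r$ are the singular values of $\tilde{\mathbf A}$, then*

$$\sum_i\epsilon_i+\sum_j(s_j-1)^2\le2\delta,\tag{4}$$

$$q_kd_{ki}\le2\epsilon_iq_i,\qquad\sum_kq_kd_{ki}^2\le4\epsilon_iq_i.\tag{5}$$

*Proof.* Since $\mathbf A^T\mathbf f\in\operatorname{conv}(\mathcal F)$, (3) gives $\sum_i|\xi_i|/q_i\le r$. Taking expectations yields $\sum_i\epsilon_i+\sum_js_j^2\le r$. Now (4) follows from $s^2-1-2\log s\ge(s-1)^2$ and $\sum_j\log s_j=-\delta$.

For (5), apply Lemma 2 conditionally on the support of $\mathbf f$, and use $\operatorname{dist}(\xi_i,\mathbb Z)\le2|\xi_i|(1-|\xi_i|)$. □

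In particular, the set $Z_i=\{k:d_{ki}>\delta^{1/4}|A_{ki}|\}$ satisfies

$$\sum_{k\in Z_i}m_{ki}\le8\sqrt\delta.\tag{6}$$

**Lemma 5.** *Quantization of Mass: For every $i$ and every index set $K$, the sum $\sum_{k\in K}m_{ki}$ is within $o(1)$ of $\frac14\mathbb Z$.*

*Proof.* Otherwise there is a sequence of instances, possibly of growing dimension, with $\delta\to0$ and with this sum bounded away from $\frac14\mathbb Z$. Put $\mathbf u=\mathbf a_i$. For an index set $L$, define

$$\theta=\sum_{k\in L}(\mathbf A^{-1})_{ik}A_{ki},\qquad n(s,t)=\frac{\nu(s\mathbf u_L+t\mathbf u_{L^c})}{\nu(\mathbf u)}.$$

By (4), $\tilde{\mathbf A}^{-1}-\tilde{\mathbf A}^T$ has spectral norm $o(1)$. Hence $\theta=\sum_{k\in L}m_{ki}+o(1)$. The seminorm $n$ is even in each variable, with $n(1,1)=1$ and $n(s,t)\le\max\{|s|,|t|\}$.

By Lemma 3, the reflection $\mathbf A(\mathbf I-2\mathbf e_i\mathbf e_i^T)\mathbf A^{-1}$ preserves $\nu$ up to a factor $1+o(1)$. It acts on the coefficients $(s,t)$ by

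$$\rho_\theta(s,t)=(s,t)-2\big(\theta s+(1-\theta)t\big)(1,1).$$

For any choice of the sets $L$ along the sequence, Arzelà–Ascoli gives a subsequence on which $\theta$ and $n$ converge. The limits satisfy $n\circ\rho_\theta=n$. We use this twice.

*First take $L=Z_i$.* By (6), the limit has $\theta=0$, so $n(s,t)=n(s-2t,t)$. Thus $n(1-2h,1)=1$ for all positive integers $h$, which forces $n(1,0)=0$. Therefore $\nu(\mathbf u_{Z_i})/\nu(\mathbf u)\to0$ along the subsequence.

Let $\mathbf w$ vanish on $Z_i$, and elsewhere let $w_k$ be a nearest half-integer to $u_k$. Then $\|\mathbf w\|_{\mathcal J}\le1+\delta^{1/4}$, so $\mathbf w\in\mathcal P$ by (2). Moreover,

$$\frac{\nu(\mathbf u-\mathbf w)}{\nu(\mathbf u)}\le\frac{\nu(\mathbf u_{Z_i})}{\nu(\mathbf u)}+\delta^{1/4}\to0.$$

*Now take $L=K$* and pass to a further subsequence. The limit $n$ is also the limit of $\nu(s\mathbf w_K+t\mathbf w_{K^c})/\nu(\mathbf u)$. For $\mathbf f\in\mathcal F$, the numbers $\langle\mathbf f,\mathbf w_K\rangle$ and $\langle\mathbf f,\mathbf w_{K^c}\rangle$ are half-integers whose absolute values sum to at most $1$. Cauchy's formula and evenness therefore give

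$$n(s,t)=\alpha|s|+\beta|t|+\kappa(|s+t|+|s-t|),$$

with $\alpha,\beta,\kappa\ge0$ and $\alpha+\beta+2\kappa=1$.

The map $\rho_\theta$ permutes the lines on which $n$ is not differentiable. So at least one of the forms $s$, $t$, $s+t$, composed with $\rho_\theta$, is proportional to one of $s$, $t$, $s\pm t$. These three compositions have coefficient pairs

$$(1-2\theta,\ 2\theta-2),\qquad(-2\theta,\ 2\theta-1),\qquad(1-4\theta,\ 4\theta-3).$$

One of the pairs must have a zero entry or two entries of equal absolute value. In every case $\theta\in\{0,\frac14,\frac12,\frac34,1\}$, a contradiction. □

Call $(k,i)$ *heavy* if $m_{ki}>\frac18$, and *light* otherwise. A heavy entry has mass $\gamma_{ki}+o(1)$ for some $\gamma_{ki}\in\{\frac14,\frac12,\frac34,1\}$. By (4), every row and column has total mass $1+o(1)$, so it contains at most four heavy entries.

Each light entry has mass $o(1)$. Adding the light masses of a column one at a time, the partial sums stay near $\frac14\mathbb Z$ and move in steps of size $o(1)$. Hence their total is also $o(1)$.

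Define $\mathbf B$ by rounding the heavy entries of $\mathbf A$ to the nearest half-integer and setting the light entries to zero. By (6), a heavy $(k,i)$ has $k\notin Z_i$. Consequently $\mathbf b_i\in\mathcal P$ by (2), and $\|\tilde{\mathbf a}_i-\tilde{\mathbf b}_i\|_2=o(1)$. Using (5) for the last bound, every heavy entry satisfies

$$|B_{ki}|\in\{\tfrac12,1\},\qquad\tfrac15\le q_k/q_i\le5,\qquad|A_{ki}-B_{ki}|\le10\epsilon_i.\tag{7}$$

Finally, put $W_{ik}=\gamma_{ki}/B_{ki}$ if $(k,i)$ is heavy, and $W_{ik}=0$ otherwise.

**Lemma 6.** *The Rounded Matrix: We have $\mathbf W=\mathbf B^{-1}$, $|\det\mathbf B|\ge1$, and*

$$\sum_{i,k}|W_{ik}|\,|A_{ki}-B_{ki}|\le40\delta.\tag{8}$$

*Proof.* On heavy entries, $\tilde W_{ik}=\gamma_{ki}/\tilde B_{ki}=\tilde B_{ki}+o(1)$. Thus

$$(\tilde{\mathbf W}\tilde{\mathbf B})_{ij}=\langle\tilde{\mathbf a}_i,\tilde{\mathbf a}_j\rangle+o(1)=I_{ij}+o(1).$$

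The entry $(\mathbf W\mathbf B)_{ij}$ vanishes unless columns $i$ and $j$ have heavy entries in a common row. In that case $q_i/q_j\in[\frac1{25},25]$. So $\mathbf W\mathbf B=\mathbf I+o(1)$ entrywise. Its entries lie in $\frac18\mathbb Z$, and hence $\mathbf W\mathbf B=\mathbf I$.

It follows that the $\gamma_{ki}$ sum to $1$ along each row and column. Thus $\sum_k|W_{ik}|\le2$, and (8) follows from (4) and (7).

Next we show that

$$\|\tilde{\mathbf A}-\tilde{\mathbf B}\|_F^2=O(\delta).\tag{9}$$

By (5), the heavy entries and the light entries with $|A_{ki}|\le\frac14$ together contribute at most $8\delta$. To treat the others, put $\zeta_j=\langle\mathbf b_j,\mathbf f\rangle\in\frac12\mathbb Z$. Separating the cases $|\xi_j-\zeta_j|\le\frac14$ and $|\xi_j-\zeta_j|>\frac14$ gives

$$\mathbb E|\xi_j-\zeta_j|\le\mathbb E\operatorname{dist}(\xi_j,\mathbb Z)+4\,\mathbb E(\xi_j-\zeta_j)^2=o(1)\,q_j.$$

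Let $(k,i)$ be light with $|A_{ki}|>\frac14$. Since $f_k=\sum_jW_{jk}\zeta_j$ and $|\xi_i|\le1$,

$$\frac{q_k}4<|\mathbb E\,\xi_if_k|\le2\sum_{j:\,(k,j)\text{ heavy}}|\mathbb E\,\xi_i\xi_j|+o(1)\,q_k.$$

So some $j$ with $(k,j)$ heavy has $|\mathbb E\,\xi_i\xi_j|\ge q_k/40$. Necessarily $j\ne i$, and

$$(\tilde{\mathbf A}^T\tilde{\mathbf A})_{ij}^2=\frac{(\mathbb E\,\xi_i\xi_j)^2}{q_iq_j}\ge\frac{q_k}{8000\,q_i}\ge\frac{m_{ki}}{8000}.$$

Each pair $(i,j)$ arises from at most four indices $k$. Also $\|\tilde{\mathbf A}^T\tilde{\mathbf A}-\mathbf I\|_F^2=O(\delta)$ by (4). This proves (9).

Let $\mathbf X=\tilde{\mathbf W}(\tilde{\mathbf A}-\tilde{\mathbf B})$. The matrix $\tilde{\mathbf W}$ has bounded entries, at most four of them nonzero in each row and column, so its spectral norm is $O(1)$. By (8) and (9), both $\operatorname{tr}\mathbf X$ and $\|\mathbf X\|_F^2$ are $O(\delta)$. The arithmetic–geometric mean inequality gives

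$$\frac{|\det\mathbf A|}{|\det\mathbf B|}=|\det(\mathbf I+\mathbf X)|\le\Big(\frac{\|\mathbf I+\mathbf X\|_F^2}{r}\Big)^{r/2}\le e^{\operatorname{tr}\mathbf X+\|\mathbf X\|_F^2/2}=e^{O(\delta)}.$$

Hence $|\det\mathbf B|>\frac12$. Both $\det\mathbf B$ and its reciprocal $\det\mathbf W$ are dyadic rationals. So $|\det\mathbf B|$ is an integer power of $2$, and is at least $1$. □

**Lemma 7.** *A Finite Group: The group $\mathcal G$ generated by $\mathbf B$ and the sign matrices is finite. Its members are half-integral, with at most four nonzero entries per column. There is a positive diagonal matrix $\mathbf D$ with $\mathbf G^T\mathbf D\mathbf G=\mathbf D$ for all $\mathbf G\in\mathcal G$.*

*Proof.* Draw an arc $k\to i$ for each heavy $(k,i)$. The weights $\gamma_{ki}$ form a positive circulation, so each connected component $V$ is strongly connected. The matrix $\mathbf B$ is block diagonal, with one block $\mathbf B_V$ per component.

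Fix $V$. Let $\mathcal J_V$ consist of the maximal sets among the $J\cap V$, and let $\mathcal F_V$ be their signed indicators. For $\mathbf f\in\mathcal F_V\subseteq\operatorname{conv}(\mathcal F)$, we have $(\mathbf A^T\mathbf f)_V\in\operatorname{conv}(\mathcal F_V)$. Choose a random $\mathbf z\in\mathcal F_V$ with this mean.

Suppose that $|\langle\mathbf b_i,\mathbf f\rangle|=1$. Since $\mathbf b_i\in\mathcal P$, at most two heavy entries of column $i$ lie on the support of $\mathbf f$. By (7) and $\mathbf a_i\in\mathcal P$, the light entries there have absolute sum at most $20\epsilon_i$. Thus $|\langle\mathbf a_i-\mathbf b_i,\mathbf f\rangle|\le40\epsilon_i$, which implies $\Pr(z_i\ne\langle\mathbf b_i,\mathbf f\rangle)\le40\epsilon_i$.

So, with probability at least $1-80\delta$, the vector $\mathbf z$ agrees with $\mathbf B^T\mathbf f$ wherever the latter is $\pm1$. For each $\mathbf f$, condition $\mathbf z$ on this event.

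This defines a Markov chain on $\mathcal J_V$: from $J$, choose uniform signs $\mathbf f$ on $J$, draw $\mathbf z$, and move to $J'=\operatorname{supp}\mathbf z$. We claim that

$$\Pr(i\in J'\mid J)\ge\sum_{k\in J}B_{ki}^2\qquad(i\in V).\tag{10}$$

The right side equals $\mathbb E\langle\mathbf b_i,\mathbf f\rangle^2$, and there are two cases.

- If $\sum_{k\in J}|B_{ki}|\in\{0,1\}$, then $\langle\mathbf b_i,\mathbf f\rangle\in\{0,\pm1\}$. So $z_i^2\ge\langle\mathbf b_i,\mathbf f\rangle^2$ always.
- If this sum is $\frac12$, then $\mathbb E|z_i|\ge\mathbb E|\langle\mathbf a_i,\mathbf f\rangle|-80\delta\ge\frac12-O(\delta)>\frac14$. So (10) is strict.

In particular, equality in (10) for all $i$ forces $\mathbf z=\mathbf B^T\mathbf f$ for every sign pattern $\mathbf f$ on $J$.

Let $\pi$ be a stationary distribution, with marginals $p_i$. Then $p_i\ge\sum_kB_{ki}^2p_k$. Since $V$ is strongly connected and $\mathbf p\ne\mathbf0$, all $p_i$ are positive. Hadamard's inequality gives

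$$(\det\mathbf B_V)^2\le\prod_{i\in V}\frac{\sum_kB_{ki}^2p_k}{p_i}\le1.$$

By Lemma 6, equality holds for every $V$. Hence (10) is an equality whenever $\pi(J)>0$.

Let $\mathcal F_0$ consist of the signed indicators of all these sets $J$, over all components. It is a finite spanning set, and $\mathbf B^T$ and the sign matrices permute it. Thus $\mathcal G$ is finite. Each $\mathbf e_k$ is half the difference of two members of $\mathcal F_0$, so every $\mathbf G\in\mathcal G$ is half-integral.

The matrix $\mathbf D=\sum_{\mathbf f\in\mathcal F_0}\mathbf f\mathbf f^T$ is positive diagonal and satisfies $\mathbf G^T\mathbf D\mathbf G=\mathbf D$. Finally, the numbers $G_{ki}(\mathbf G^{-1})_{ik}=G_{ki}^2D_{kk}/D_{ii}$ are nonnegative multiples of $\frac14$ that sum to $1$ over $k$. At most four are nonzero. □

The set $\mathcal F_0$ may omit facets of $\mathcal P$. The next lemma accounts for all of them.

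**Lemma 8.** *Exact Symmetry: $\mathbf B(\mathcal P)=\mathcal P$.*

*Proof.* We first show that all columns of members of $\mathcal G$ lie in $\mathcal P$. Since $\mathcal G$ is finite, its members are products of copies of $\mathbf B$ and sign matrices. So it suffices to show that $\mathbf B\mathbf u\in\mathcal P$ whenever such a column $\mathbf u$ lies in $\mathcal P$.

Link two indices of $\operatorname{supp}\mathbf u$ if their columns have heavy entries in a common row. For each resulting connected cluster $C$, let $K_C$ be the set of rows containing its heavy entries. The sets $K_C$ are disjoint, and their union has at most $16$ elements.

Take independent uniform signs $\sigma_C$. Apply $\mathbf A$ to $\sum_C\sigma_C\mathbf u_C$, multiply the coordinates in $K_C$ by $\sigma_C$, and set all others to zero. The result lies in $\mathcal P$, and so does its mean

$$\mathbf v=\sum_C(\mathbf A\mathbf u_C)_{K_C}.$$

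For $i\in C$ and $k\in K_C$, (7) and $|C|\le4$ give $q_i/q_k\le5^7$. Hence $A_{ki}=B_{ki}+o(1)$, whether the entry is heavy or light. So $\|\mathbf B\mathbf u-\mathbf v\|_1=o(1)$. By Lemma 7, $\mathbf B\mathbf u$ is half-integral, and (2) gives $\mathbf B\mathbf u\in\mathcal P$.

In particular $\mathbf W\mathbf e_j\in\mathcal P$, and therefore $\mathbf A\mathbf W\mathbf e_j\in\mathcal P$. Write $(\mathbf A\mathbf W)_{jj}=1-h_j$. Then $h_j\ge0$, and $\sum_jh_j\le40\delta$ by (8).

Take any $\mathbf f\in\mathcal F$ and a random $\mathbf z\in\mathcal F$ with mean $\mathbf A^T\mathbf f$. For $j\in\operatorname{supp}\mathbf f$, the half-integer $f_j(\mathbf W^T\mathbf z)_j$ is at most $1$. Its mean is

$$f_j\langle\mathbf A\mathbf W\mathbf e_j,\mathbf f\rangle\ge1-2h_j.$$

So it differs from $1$ with probability at most $4h_j$. Since $160\delta<1$, a union bound shows that

$$\text{some }\mathbf z\in\mathcal F\text{ has }\mathbf W^T\mathbf z=\mathbf f\text{ on }\operatorname{supp}\mathbf f.\tag{11}$$

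The form $\Phi(\mathbf y)=\mathbf y^T\mathbf D^{-1}\mathbf y$ is invariant under $\mathbf B^T$. Suppose that $\mathbf B^T\mathbf f\notin\mathcal F$ for some $\mathbf f\in\mathcal F$, and choose such an $\mathbf f$ with $\Phi(\mathbf f)$ largest. For $\mathbf z$ as in (11), we have $\mathbf W^T\mathbf z\ne\mathbf f$. So the support of $\mathbf W^T\mathbf z$ strictly contains that of $\mathbf f$, and $\Phi(\mathbf z)>\Phi(\mathbf f)$.

By the choice of $\mathbf f$, the map $\mathbf B^T$ sends the finite set $\{\mathbf y\in\mathcal F:\Phi(\mathbf y)>\Phi(\mathbf f)\}$ injectively into itself, hence onto itself. Thus $\mathbf W^T\mathbf z\in\mathcal F$. This makes one group strictly contain another, a contradiction. Therefore $\mathbf B^T(\mathcal F)=\mathcal F$. □

*Proof of Theorem 1.* For the upper bound, let $\mathbf G$ attain $\tau(\mathbf A)$. The powers of $\mathbf G^{-1}\mathbf A$ are bounded, so its eigenvalues satisfy $|\lambda_j|\le1$. Hence

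$$1-\prod_j|\lambda_j|\le\sum_j(1-\operatorname{Re}\lambda_j)=\tau(\mathbf A).$$

For the lower bound, fix an absolute $\delta_0\in(0,1]$ such that the preceding lemmas hold for $0<\delta\le\delta_0$. We claim that

$$|\det\mathbf A|=e^{-\delta},\ \ 0\le\delta\le\delta_0\quad\Longrightarrow\quad\tau(\mathbf A)\le40\delta.\tag{12}$$

The case $\delta=0$ is immediate. If $I_+=\emptyset$, the claim follows from Lemma 8 and (8).

In general, list the signed components first. We have $\pm\mathbf e_j\in\mathcal P$ for signed $j$ and $\mathbf e_j\in\mathcal P$ for $j\in I_+$. Therefore

$$\mathbf A=\begin{bmatrix}\mathbf U&\mathbf V\\\mathbf0&\mathbf M\end{bmatrix},\qquad\mathbf M\ge0\text{ entrywise}.$$

The matrix $\mathbf A'=\operatorname{diag}(\mathbf U,\mathbf M)$ is the average of $\mathbf A$ and its conjugate by $\operatorname{diag}(-\mathbf I,\mathbf I)$. So it is a contraction of $\mathcal P$ with the same determinant. Since $|\mathbf M\mathbf x|\le\mathbf M|\mathbf x|$ entrywise, it also contracts the fully signed polytope $\{\|\mathbf x\|_{\mathcal J}\le1\}$.

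Round $\mathbf A'$ to a symmetry $\mathbf B$ of that polytope. Rounding keeps zero entries zero and nonnegative entries nonnegative. Hence $\mathbf B$ is block diagonal and maps $\mathcal P$ into itself. As $|\det\mathbf B|=1$, it is a symmetry of $\mathcal P$. Also $\operatorname{tr}(\mathbf B^{-1}\mathbf A)=\operatorname{tr}(\mathbf B^{-1}\mathbf A')$, which proves (12).

Since $1-e^{-\delta}\ge\delta/2$ for $\delta\le1$, the theorem follows with $c=\min\{1/80,\ 1-e^{-\delta_0}\}$. □

The consequence for PMF covers strongly scattered models, for which $\eta=0$ below, and nearby ones.

**Theorem 2.** *Recovery from Approximate Det-Max Solutions: There is an absolute constant $C$ with the following property. Let $\mathcal P\subset\mathbb R^r$ be an identifiable unit feature polytope, let $\varepsilon,\eta\in[0,1)$, and suppose that $(1-\eta)\mathcal P\subseteq\operatorname{conv}(\mathbf S_g)\subseteq\mathcal P$. If $\mathbf S$ is feasible and*

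$$\det(\mathbf S\mathbf S^T)\ge(1-\varepsilon)\det(\mathbf S_g\mathbf S_g^T),\tag{13}$$

*then some signed permutation $\mathbf G$ satisfies*

$$\max_j\|(\mathbf S-\mathbf G\mathbf S_g)_{:,j}\|_{\mathcal J}\le C(\varepsilon+r\eta).$$

Since $\mathbf S_g$ is feasible, (13) holds for every solution attaining a $1-\varepsilon$ fraction of the optimum.

*Proof.* Write $\mathbf S=\mathbf A\mathbf S_g$. Then $\mathbf A'=(1-\eta)\mathbf A$ is a contraction with $|\det\mathbf A'|\ge1-\varepsilon-r\eta$.

If $\varepsilon+r\eta<c$, Theorem 1 gives $\tau(\mathbf A')\le(\varepsilon+r\eta)/c$. A symmetry $\mathbf G$ attaining the defect is a signed permutation, and it preserves $\|\cdot\|_{\mathcal J}$. For each sample $\mathbf s$, Lemma 1 yields

$$\|\mathbf A\mathbf s-\mathbf G\mathbf s\|_{\mathcal J}\le\eta+\|\mathbf A'\mathbf s-\mathbf G\mathbf s\|_{\mathcal J}\le\eta+4(\varepsilon+r\eta)/c.$$

If $\varepsilon+r\eta\ge c$, take $\mathbf G=\mathbf I$, for which the error is at most $2$. So $C=1+4/c$ suffices. □

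## 5. EXAMPLES

Throughout, convexity lets us bound the largest sample error from below by the error at any point of $\operatorname{conv}(\mathbf S_g)$.

**Example 1.** *Both terms are needed under (13).* Take any unit feature polytope with $r\ge2$, and let $\varepsilon+r\eta\le1$. Sample the vertices of $(1-\eta)\mathcal P$, and put

$$\mathbf A=(1-\eta)^{-1}\operatorname{diag}(\beta,1,\dots,1),\qquad\beta=\sqrt{1-\varepsilon}\,(1-\eta)^r.$$

This solution is feasible and meets (13) with equality. Against any signed permutation, its error at $(1-\eta)\mathbf e_1$ is at least

$$1-\eta-\beta\ge\tfrac12\big(1-e^{-(\varepsilon+r\eta)/2}\big)\ge(\varepsilon+r\eta)/6.$$

**Example 2.** *Sufficient scattering alone gives no uniform gap.* Let $\mathcal P=[-1,1]^2$ and $\rho>1$. Take a polygon that contains the unit disc in its interior and lies in the disc of radius $\rho$. Sample the vertices of its intersection with $\mathcal P$.

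The sample hull contains the inscribed disc and is tangent to it only at $\pm\mathbf e_1,\pm\mathbf e_2$. So the model is sufficiently scattered in the sense of [2], and $\mathbf S_g$ is optimal. However, rotation by $45^\circ$ followed by scaling by $1/\rho$ is feasible. It mixes both sources equally and attains the fraction $\rho^{-4}$ of the optimum, which tends to $1$ as $\rho\to1$.

**Example 3.** *Arbitrary ranges give no uniform gap.* For $0\le t<1$, let

$$\mathcal P_t=\{\mathbf x\in\mathbb R^2:\ |x_1|+|x_2|\le1,\ |x_1|\le(1+t)/2\}.$$

Its three facet functionals, normalized to have maximum $1$, obey a unique linear relation. The absolute values of the coefficients are $1,1,1+t$. For $t>0$, a symmetry must therefore send the functional $x_1$ to $\pm x_1$ and permute the functionals $\pm x_1\pm x_2$. So it is a sign matrix, and $\mathcal P_t$ is identifiable.

The hexagon $\mathcal P_0$ has the symmetry

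$$\mathbf G=\tfrac12\begin{bmatrix}1&1\\-3&1\end{bmatrix}.$$

Since $\mathcal P_0\subseteq\mathcal P_t\subseteq(1+t)\mathcal P_0$, the mixing matrix $\mathbf G/(1+t)$ contracts $\mathcal P_t$. Its determinant tends to $1$ as $t\to0$.

**Example 4.** *Unit coefficients alone allow an exponentially small gap.* For $r\ge5$, let $\lambda_1,\dots,\lambda_{r-1}$ be the Fibonacci numbers $1,2,3,5,\dots$. Put $\lambda_r=\lambda_{r-1}+1$ and $\lambda_{r+1}=4$. The $r$ relations

$$\lambda_{k+2}=\lambda_{k+1}+\lambda_k\quad(1\le k\le r-3),$$

$$\lambda_r=\lambda_{r-1}+\lambda_1,\qquad\lambda_{r+1}=\lambda_1+\lambda_3,\qquad\lambda_4=\lambda_1+\lambda_{r+1}$$

determine $\boldsymbol\lambda$ up to scale. Let $\mathbf L\in\{0,\pm1\}^{(r+1)\times r}$ have their coefficient vectors as columns, and set $\mathcal P=\{\mathbf x:\|\mathbf L\mathbf x\|_\infty\le1\}$.

In the coordinates $\mathbf y=\mathbf L\mathbf x$, this polytope is $[-1,1]^{r+1}\cap\boldsymbol\lambda^\perp$. Each $\lambda_i$ is smaller than the sum of the others, so all the constraints define facets. A symmetry thus permutes the functionals $\pm y_i$ and preserves their unique relation. The $\lambda_i$ are distinct, so the only symmetries are $\pm\mathbf I$.

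Let $\rho=\lambda_r/\lambda_{r-1}$. Replacing $(y_{r-1},y_r)$ by $(\rho y_r,\ y_{r-1}/\rho)$ is a reflection of $\boldsymbol\lambda^\perp$. Dividing this reflection by $\rho$ gives a contraction $\mathbf A$ with

$$|\det\mathbf A|=\rho^{-r}\ge1-r/\lambda_{r-1}=1-2^{-\Omega(r)}.$$

It has both eigenvalues $\pm1/\rho$. Hence its distance from each of $\pm\mathbf I$ exceeds $1$ in every operator norm.

## 6. CONCLUSION

For strongly scattered models on unit feature polytopes, the symmetry condition of [2] guarantees more than uniqueness of the optimum. It forces the relative Det-Max loss to be at least a fixed multiple of the recovery error, in every dimension and for every pattern of overlapping sparsity constraints. This linear rate is optimal. The uniformity is lost under sufficient scattering alone, with arbitrary ranges, and with general $\{0,\pm1\}$ constraints.

The slope $40$ in (12) is explicit. The threshold $\delta_0$, and hence the constants $c$ and $C$, come from the compactness argument in Lemma 5, and we have not computed them.
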